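# Post Reinforcement Learning Inference: A Short Proof of a Corrected Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syrgkanis and Zhan estimate policy values and dynamic treatment effects from reinforcement learning data by an adaptively weighted generalized method of moments. Their main theorem is a Gaussian approximation of the estimation error, uniform over convex sets, with a random normalizing matrix that need not converge. We show that the theorem is false as printed, and we give a short, self-contained proof of a corrected version. Under two further nondegeneracy conditions, the printed rate holds whenever the model is exactly identified or identification does not weaken with the sample size. Counterexamples show that none of these three restrictions can simply be deleted. Under the original hypotheses alone, we obtain the Gaussian approximation of the score at a faster rate. The proof consists of one Lindeberg swap and an elementary anti-concentration bound.

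## 1. Introduction

An agent that chooses treatments in the light of earlier outcomes produces dependent, nonstationary data, for which standard estimators need not be asymptotically normal. In bandit problems, one remedy is to reweight the observations so that their conditional variances stabilize (Hadad et al. 2021, Zhang et al. 2021).

Syrgkanis and Zhan (2026), henceforth SZ, extend this remedy to episodic reinforcement learning (RL). With high probability, their adaptively weighted generalized method of moments (AW-GMM) estimator satisfies
$$\sqrt n(\hat\theta_n-\theta^*)=K_nX_n,$$
where $X_n$ is a martingale score and $K_n$ is a random matrix. Their main result, Theorem 2, asserts that replacing $X_n$ by a Gaussian vector changes the probability of each convex set $C$ by a polynomially small amount. All references to SZ are to the GMM version of arXiv:2302.08854.

Their proof combines a consistency theorem, the martingale Yurinskii coupling of Cattaneo et al. (2025), a Gaussian perimeter bound and a chain of covariance comparisons. This yields a bound for deterministic convex sets, which is then applied to the data-dependent set $\{x:K_nx\in C\}$. That step is invalid, and its conclusion can fail. **The printed theorem therefore has no proof at full strength, and we do not claim one.**

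### 1.1. Our Contributions

First, under exactly the hypotheses of SZ, we prove the Gaussian approximation of the score (Theorem 1). Their exponents $\frac{1-\alpha_1}{12},\frac{\alpha_3}5,\frac{\gamma_F}5$ improve to $\frac{1-\alpha_1}{8},\frac{\alpha_3}3,\frac{\gamma_F}3$.

Second, we prove the corrected theorem for the estimator, still without assuming that $K_n$ converges (Theorem 2). Four observations keep the argument short.

- The hypotheses control the conditional variances episode by episode. The increments can therefore be swapped directly for independent Gaussians, with no stopping time or completion of the quadratic variation.
- Once a small Gaussian is added, the swap gives a total variation bound. A maximal coupling then replaces Yurinskii's coupling.
- The loss is quadratic, so its minimizer is explicit. No separate consistency theorem is needed.
- Over the last fraction $h$ of the episodes, the Jacobian moves by about $h$ while the score moves by about $\sqrt h$. The random convex set can therefore be frozen shortly before the end.

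Beyond elementary calculus, convexity and moment inequalities, these proofs use only Pinsker's inequality and the existence of maximal couplings.

Third, we give counterexamples to the printed theorem and to the confidence intervals derived from it (Proposition 1).

Several ingredients are classical. The identification argument is that of Robins (2004), and the orthogonality of the stages is due to SZ; we reprove both. The swap is Lindeberg's (1922). Smoothing by an added Gaussian together with the remaining variance follows Bolthausen (1982). Multivariate martingale versions appear in Belloni and Oliveira (2018), Cattaneo et al. (2025) and Fang et al. (2026). Wu (2026) obtains a rate near $n^{-1/2}$ for deterministic convex sets, assuming a deterministic total conditional variance and a conditional third-moment bound. That paper also proves a lower bound by placing mass on a line, as we do. Our Gaussian shell estimate is a weak form of Ball's (1993), proved by a noise sensitivity argument in the style of Kane (2011).

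## 2. Setup

### 2.1. Episodic Data

Units $i=1,\dots,n$ are drawn i.i.d. and treated in sequence under known, adaptively chosen policies. Episode $i$ consists of states and treatments $(S_{i,j},T_{i,j})_{j=1}^L$ and an outcome $Y_i$. Potential outcomes are written $Y_i(\cdot)$.

Let $\mathcal F_i$ be generated by the first $i-1$ episodes. Adding $(S_{i,1:j-1},T_{i,1:j-1})$ gives $\mathcal F_{i,j}$, and further adding $S_{i,j}$ gives $\mathcal F^+_{i,j}$. For $j=0$ both equal $\mathcal F_i$. The corresponding conditional expectations are $\mathbb E_i$, $\mathbb E_{i,j}$ and $\mathbb E^+_{i,j}$. Fix an evaluation policy $\pi^*$, with value $\theta_0^*=\mathbb E Y_i(\pi^*)$.

**Assumption 1 (Exogeneity).** For every policy $\pi$ and $j\ge1$, $Y_i(T_{i,1:j-1},\pi_{j:L})$ is independent of $T_{i,j}$ given $\mathcal F_{i,j}^+$.

**Assumption 2 (Linear blips).** There are known maps $\phi_j$ and parameters $\theta_j^*\in\mathbb R^d$ such that, for every treatment $\tau$,
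$$\mathbb E^+_{i,j}\big[Y_i(T_{i,1:j-1},\tau,\pi^*_{j+1:L})-Y_i(T_{i,1:j-1},0,\pi^*_{j+1:L})\big]=\phi_j(S_{i,1:j},T_{i,1:j-1},\tau)^\top\theta_j^*.$$

SZ also condition on $T_{i,j}=\tau$ here, which is immaterial under Assumption 1.

Let $\Phi_{i,j}$ be the value of $\phi_j$ at $\tau=T_{i,j}$ minus its value at the treatment prescribed by $\pi^*$. Let $\Psi_{i,j}=\psi_j(S_{i,1:j},T_{i,1:j})\in\mathbb R^{d'}$, with $d'\ge d$, be instruments, and put $\tilde\Psi_{i,j}=\Psi_{i,j}-\mathbb E^+_{i,j}\Psi_{i,j}$. As in SZ, features and instruments are bounded, and $\Phi_{i,0}=\tilde\Psi_{i,0}=1$. The residuals are
$$R_{i,j}=Y_i-\sum_{j'\ge j}\Phi_{i,j'}^\top\theta^*_{j'},\qquad 0\le j\le L.$$

**Assumption 3 (Homoscedasticity).** We have $|R_{i,j}|\le M$ and $\mathrm{Var}^+_{i,j}(R_{i,j})\ge\sigma^2>0$. For $j\ge1$, $\mathrm{Var}(R_{i,j}\mid\mathcal F^+_{i,j},T_{i,j})=\mathrm{Var}^+_{i,j}(R_{i,j})$.

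### 2.2. The AW-GMM Estimator

The weights are $H_{i,j}=\hat F_{i,j}^{-1/2}W_{i,j}$. The scalar $\hat F_{i,j}$ and the square matrix $W_{i,j}$ are $\mathcal F^+_{i,j}$-measurable, and $W_{i,0}=1$. Write
$$F_{i,j}=\mathbb E^+_{i,j}R_{i,j}^2,\qquad Q_{i,j}=W_{i,j}\,\mathbb E^+_{i,j}[\tilde\Psi_{i,j}\tilde\Psi_{i,j}^\top]\,W_{i,j}^\top,\qquad U_{i,j}=H_{i,j}\tilde\Psi_{i,j}.$$
The next property collects Property 2 of SZ and their condition on $\hat F$. Here $s_{\min}$ denotes the least singular value.

**Property 1 (Stabilizing weights).** For some $c\in(0,1]$, $\alpha_1\in[0,\frac1{L+1})$ and $\alpha_3,\gamma_F>0$, conditions (a)–(c) hold for $j\ge1$ and (d) holds for $j\ge0$:

- (a) $s_{\min}\big(\frac1n\sum_i\mathbb E_{i,j}[W_{i,j}\tilde\Psi_{i,j}\Phi_{i,j}^\top]\big)\ge cn^{-\alpha_1/2}$.
- (b) $\frac1n\sum_i\mathbb E\|W_{i,j}\|_F^2\le n^{\alpha_1}/c$.
- (c) $\mathrm{Tr}\,Q_{i,j}\le1/c$, $\ \frac1n\sum_i\mathbb E\|\mathbb E_{i,j}Q_{i,j}-\mathbb EQ_{i,j}\|\le n^{-\alpha_3}/c$, and $\frac1n\sum_i\mathbb EQ_{i,j}\succeq cI$.
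- (d) $\hat F_{i,j}\in[\sigma^2,M^2]$ and $\frac1n\sum_i\mathbb E|\hat F_{i,j}-F_{i,j}|\le n^{-\gamma_F}/c$.

Define the score and the covariance estimate by
$$x_i=n^{-1/2}(R_{i,j}U_{i,j})_{j=0}^L,\qquad X_k=\sum_{i\le k}x_i,\qquad Q_i=\mathrm{diag}(Q_{i,0},\dots,Q_{i,L}),\qquad \widehat\Xi_n=\frac1n\sum_iQ_i.$$
The score has dimension $D=1+d'L$. Let $B_k$ be the block upper triangular matrix whose $(j,j')$ block, for $j'\ge j$, is $\frac1n\sum_{i\le k}U_{i,j}\Phi_{i,j'}^\top$. The weighted empirical moment of SZ is
$$m_n(\theta)=\Big(\frac1n\sum_iU_{i,j}\big(Y_i-\textstyle\sum_{j'\ge j}\Phi_{i,j'}^\top\theta_{j'}\big)\Big)_{j=0}^L=n^{-1/2}X_n-B_n(\theta-\theta^*).\tag{1}$$

Fix a matrix $A\succ0$ and a bounded set $\Theta\subset\mathbb R^{1+dL}$ with $\theta^*$ in its interior. The estimator $\hat\theta_n$ is any minimizer of $m_n(\theta)^\top Am_n(\theta)$ over $\Theta$. Put $K_k=(B_k^\top AB_k)^\dagger B_k^\top A$.

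### 2.3. Research Question

Following SZ, $\mathcal N(0,\widehat\Xi_n)$ denotes the law of $\widehat\Xi_n^{1/2}$ times an independent standard Gaussian vector. For a vector $Z_\xi$ with this law, defined jointly with the data, set
$$\mathcal E_n(C)=\big|\mathbb P(\sqrt n(\hat\theta_n-\theta^*)\in C)-\mathbb P(K_nZ_\xi\in C)\big|.$$
Theorem 2 of SZ claims that, under Assumptions 1–3 and Property 1, some such $Z_\xi$ satisfies
$$\sup_{C\subset\Theta\text{ convex}}\mathcal E_n(C)=O(L^2n^{-\rho}),\qquad \rho=\min\Big(\frac{1-\alpha_1}{12},\frac{1-(L+1)\alpha_1}2,\frac{\alpha_3}5,\frac{\gamma_F}5\Big).\tag{2}$$
We ask when (2) is true. These hypotheses are in force throughout.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Sets are Borel, and random sets are jointly measurable. Constants in $O(\cdot)$ and $\lesssim$ may depend on $d$, $d'$, the bounds above, the condition number of $A$, the radius of $\Theta$ and $\mathrm{dist}(\theta^*,\partial\Theta)$. They do not depend on $n$, $L$ or the policies. Constants in $O_L(\cdot)$ may also depend on $L$.

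## 3. Identification and Estimation

Let $g_i\sim\mathcal N(0,\mathbb EQ_i/n)$ and $G\sim\mathcal N(0,I_D)$ be independent of each other and of the data. The cost of replacing $x_i$ by $g_i$ is governed by
$$\omega_i=\mathbb E\big\|\mathbb E_i[x_ix_i^\top]-\mathbb EQ_i/n\big\|_*,\qquad t_i=\mathbb E|x_i|^3+\mathbb E|g_i|^3.$$
Put $\delta=n^{-\min(\alpha_3,\gamma_F)}$ and $\beta=n^{-(1-\alpha_1)/2}$. All proofs are in the appendices.

**Lemma 1 (Martingale score).** We have $\mathbb E_ix_i=0$, $\mathbb E|x_i|^2\lesssim L/n$, and
$$\sum_i\omega_i\lesssim L\delta,\qquad \sum_it_i^2\lesssim L^3\beta^2/n,\qquad \mathbb E\|\widehat\Xi_n-\mathbb E\widehat\Xi_n\|_F\lesssim L(\delta+\beta).$$

The Jacobian $B_n$ is built from $H$, whereas Property 1(a) concerns $W$. Our first correction places the rank condition on the weights actually used.

**Property 2 (Rank).** Property 1(a) holds with $H_{i,j}$ in place of $W_{i,j}$.

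SZ treat this as a consequence of Property 1(a). It is one, with a different constant, if the matrices $W_{i,j}\mathbb E^+_{i,j}[\tilde\Psi_{i,j}\Phi_{i,j}^\top]$ are symmetric positive semidefinite, because $\hat F_{i,j}^{-1/2}\ge1/M$. In general, reweighting can cause cancellation.

**Lemma 2 (Exact linearization).** Suppose Property 2 holds. Outside an event of probability $O_L(n^{L\alpha_1-1})$,
$$s_{\min}(B_n)^{-1}=O_L(n^{L\alpha_1/2})\qquad\text{and}\qquad\sqrt n(\hat\theta_n-\theta^*)=K_nX_n.$$

## 4. Strong Gaussian Approximation

### 4.1. Swapping and Anti-concentration

For a smoothing level $\eta>0$ and $0\le k\le n$, define
$$N_k=\eta G+\sum_{i>k}g_i,\qquad\lambda_k=\lambda_{\min}(\mathrm{Var}\,N_k),\qquad\Delta=\sum_{i=1}^n\Big(\frac{\omega_i}{\lambda_i}+\frac{t_i}{\lambda_i^{3/2}}\Big).$$

**Lemma 3 (Swapping).**

(a) If the set $E\subset\mathbb R^D$ is determined by the first $k$ episodes, then
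$$|\mathbb P(X_n+\eta G\in E)-\mathbb P(X_k+N_k\in E)|\le\Delta.$$

(b) On an extension of the probability space, there is $Z_\xi\sim\mathcal N(0,\widehat\Xi_n)$ with
$$\mathbb P(Z_\xi\ne X_n+\eta G)\lesssim\Delta+L(\delta+\beta+\eta^2).$$

**Lemma 4 (Anti-concentration).** If a convex set $E$ and a radius $r\ge0$ are determined by the first $k$ episodes, then
$$\mathbb P\big(\mathrm{dist}(X_n,\partial E)\le r+\eta|G|\big)\lesssim\Delta+\frac{\sqrt L\,\mathbb Er+L\eta}{\sqrt{\lambda_k}}.$$

### 4.2. The Score and the Estimator

The first theorem needs only the hypotheses of SZ.

**Theorem 1 (Score).** Let $a=\min(\frac{1-\alpha_1}8,\frac{\alpha_3}3,\frac{\gamma_F}3)$. There is $Z_\xi\sim\mathcal N(0,\widehat\Xi_n)$ such that
$$\mathbb P(X_n\ne Z_\xi-n^{-a}G)+\sup_{E\text{ convex}}|\mathbb P(X_n\in E)-\mathbb P(Z_\xi\in E)|=O(L^{3/2}n^{-a}).$$

Under Property 2, Lemma 2 turns this into the representation $\sqrt n(\hat\theta_n-\theta^*)=K_n(Z_\xi-n^{-a}G)$, valid with high probability for all $d'$ and $\alpha_1$. To discard the last term inside a random convex set, we need the final episodes to contribute noise.

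**Property 3 (Variance in the final episodes).** For all $j$ and all $0\le k<n$, $\ \sum_{i>k}\mathbb EQ_{i,j}\succeq c(n-k)I$.

The case $k=0$ is already part of Property 1(c).

**Theorem 2 (Strong Gaussian approximation).** Suppose Properties 2 and 3 hold, and let $b=\min(\frac{1-\alpha_1}{10},\frac{\alpha_3}5,\frac{\gamma_F}5)$.

(i) If $d'=d$, there is $Z_\xi\sim\mathcal N(0,\widehat\Xi_n)$ such that
$$\sup_{C\subset\Theta\text{ convex}}\mathcal E_n(C)=O(L^{3/2}n^{-b})+O_L(n^{L\alpha_1-1}).$$

(ii) For any $d'\ge d$, there is $Z_\xi\sim\mathcal N(0,\widehat\Xi_n)$ such that
$$\sup_{C\subset\mathbb R^{1+dL}\text{ convex}}\mathcal E_n(C)=O_L(n^{-b+L\alpha_1/5}).$$

**Remark 1.** We have $b\ge\rho$ and $1-L\alpha_1\ge2\rho$. Part (i) therefore gives (2), including its factor $L^2$, once $n$ exceeds a threshold depending on $L$. When $\alpha_1=0$, part (ii) gives the rate in (2) for each fixed $L$, over all convex sets.

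**Remark 2.** The normality weights that SZ construct in their Corollary 4 have $d'=d$ and satisfy Property 3. In their notation, $\mathbb E_{i,j}Q_{i,j}=I\otimes(\hat V_{i,j}^{-1/2}V_{i,j}\hat V_{i,j}^{-1/2})$, which their assumptions bound below uniformly in $i$. For those weights, only Property 2 remains to be checked.

### 4.3. Post-RL Inference

The vector $Z_\xi$ is coupled to the data, so $K_nZ_\xi$ need not be Gaussian given $K_n$. Theorem 2 therefore does not justify Wald intervals, and Proposition 1(d) shows that they can fail. Intervals for a fixed direction usually rest on a stability condition (Lai and Wei 1982) or on weights tailored to that direction (Lin et al. 2025).

Inverting the score, as in Anderson and Rubin (1949), remains valid. For fixed $L$, Theorem 1 and Lemma 1 give $X_n^\top\widehat\Xi_n^\dagger X_n\Rightarrow\chi^2_D$. By (1), thresholding $n\,m_n(\theta)^\top\widehat\Xi_n^\dagger m_n(\theta)$ at a $\chi_D^2$ quantile gives an asymptotically exact confidence region. This needs neither Property 2 nor Property 3.

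## 5. Counterexamples

**Proposition 1.** There are examples with $L=1$ and $A=I$ that satisfy all the hypotheses of SZ, with constants independent of $n$, and behave as follows along a sequence $n\to\infty$.

- (a) Properties 2 and 3 hold, $d'>d$ and $\alpha_1>0$. For a fixed segment $C\subset\Theta$, we have $\mathcal E_n(C)\ge0.01$ for every choice of $Z_\xi$.
- (b) Property 2 holds, $d'>d$, $\alpha_1=0$ and $\rho=1/15$. For the same $C$, we have $\mathcal E_n(C)\gtrsim n^{-1/18}$ for every choice of $Z_\xi$.
- (c) Property 3 holds and $d'=d$. For some choice of minimizer, $\mathcal E_n(\Theta)\ge0.99$ for every choice of $Z_\xi$.
- (d) Properties 2 and 3 hold, $d'=d$ and $\alpha_1=0$. The Wald interval for $\theta_0^*$ based on $K_n\widehat\Xi_nK_n^\top$ (Corollary 2 of SZ) asymptotically undercovers at every level.

Parts (a), (b) and (c) show, respectively, that the restriction "$d'=d$ or $\alpha_1=0$", Property 3 and Property 2 cannot be deleted from the corrected statement. We leave open whether Property 3 is needed in the special case $d'=d$.

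## References

Anderson TW, Rubin H (1949) Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20:46–63.

Ball K (1993) The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10:411–420.

Belloni A, Oliveira RI (2018) A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Bolthausen E (1982) Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10:672–688.

Cattaneo MD, Masini RP, Underwood WG (2025) Yurinskii's coupling for martingales. *Ann. Statist.* 53:2179–2203.

Fang X, Koike Y, Su ZY (2026) Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci. USA* 118(15).

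Kane DM (2011) The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20:389–412.

Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10:154–166.

Lin L, Khamaru K, Wainwright MJ (2025) Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.

Lindeberg JW (1922) Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* 15:211–225.

Robins JM (2004) Optimal structural nested models for optimal sequential decisions. *Proc. Second Seattle Symposium in Biostatistics*, 189–326.

Syrgkanis V, Zhan R (2026) Post reinforcement learning inference. *Oper. Res.* 74(2):917–957. arXiv:2302.08854.

Wu W (2026) Berry–Esseen bounds for multivariate martingale difference sequences in the convex distance. arXiv:2612.21113.

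Zhang KW, Janson L, Murphy SA (2021) Statistical inference with M-estimators on adaptively collected data. arXiv:2104.14074.

## Appendix A. Proofs of Main Lemmas

We repeatedly use two consequences of Property 1(c,d) and the boundedness of the instruments:
$$\mathbb E^+_{i,j}|U_{i,j}|^2=\mathrm{Tr}\,Q_{i,j}/\hat F_{i,j}\lesssim1,\qquad|U_{i,j}|\lesssim\|W_{i,j}\|.\tag{3}$$

### A.1. Proof of Lemma 1

**Mean.** Drop the index $i$ and put $Y^{(j)}=Y(T_{1:j-1},\pi^*_{j:L})$, so that $Y^{(L+1)}=Y$. Apply Assumption 2 at the observed treatment and at the one prescribed by $\pi^*$, and subtract. With Assumption 1 this gives
$$\mathbb E[Y^{(j+1)}-Y^{(j)}\mid\mathcal F_j^+,T_j]=\Phi_j^\top\theta_j^*.$$
Telescoping and using Assumption 1 again, we get $\mathbb E[R_j\mid\mathcal F_j^+,T_j]=\mathbb E_j^+Y^{(j)}$ for $j\ge1$. This does not depend on $T_j$. Since $U_j$ is determined by $(\mathcal F_j^+,T_j)$ and $\mathbb E_j^+U_j=0$, it follows that $\mathbb E_j^+[R_jU_j]=0$. For $j=0$, the weight $U_0$ is $\mathcal F_i$-measurable and $\mathbb E_iR_0=\mathbb E_iY^{(1)}-\theta_0^*=0$. Hence $\mathbb E_ix_i=0$.

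**Variance.** By Assumption 3, $\mathbb E[R_j^2\mid\mathcal F_j^+,T_j]$ is also free of $T_j$, so it equals $F_j$. For $j'<j$, both $U_{j'}$ and $R_{j'}-R_j$ are $\mathcal F_j^+$-measurable. Thus $\mathbb E[R_{j'}R_j\mid\mathcal F_j^+,T_j]$ is free of $T_j$, and $\mathbb E_j^+[R_{j'}R_jU_{j'}U_j^\top]=0$. Consequently,
$$\mathbb E_i[x_ix_i^\top]=\frac1n\,\mathrm{diag}_j\,\mathbb E_i\big[(F_{i,j}/\hat F_{i,j})Q_{i,j}\big].$$
The trace of this matrix is $O(L/n)$. By Jensen's inequality,
$$\omega_i\lesssim\frac1n\sum_j\Big(\mathbb E|F_{i,j}-\hat F_{i,j}|+\mathbb E\|\mathbb E_{i,j}Q_{i,j}-\mathbb EQ_{i,j}\|\Big),$$
so $\sum_i\omega_i\lesssim L\delta$.

**Third moments.** By (3), $\mathbb E|U_{i,j}|^3\lesssim\mathbb E\|W_{i,j}\|$. Also $\mathbb E|g_i|^3\lesssim(L/n)^{3/2}$. Hölder's inequality over the stages gives
$$t_i\lesssim n^{-3/2}L^{1/2}\sum_j(1+\mathbb E\|W_{i,j}\|).$$
Cauchy–Schwarz and Property 1(b) then give $\sum_it_i^2\lesssim L^3n^{\alpha_1-2}=L^3\beta^2/n$.

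**Covariance estimate.** The matrices $Q_{i,j}-\mathbb E_{i,j}Q_{i,j}$ are bounded martingale differences in $i$, so their average has expected norm $O(n^{-1/2})=O(\beta)$. By Property 1(c), the average of $\mathbb E_{i,j}Q_{i,j}-\mathbb EQ_{i,j}$ has expected norm $O(\delta)$. Sum over $j$. ∎

### A.2. Proof of Lemma 2

Form $\bar B$ from $B_n$ by replacing each $U_{i,j}\Phi_{i,j'}^\top$ with its $\mathbb E_{i,j}$-expectation. By (3), the blocks of $\bar B$ are bounded. By (3) and the orthogonality of martingale differences, $\mathbb E\|B_n-\bar B\|_F^2\lesssim L^2/n$.

The zeroth diagonal block of $\bar B$ is at least $1/M$. The others have least singular value at least $cn^{-\alpha_1/2}$, by Property 2. Suppose $|\bar Bu|\le1$, and put $v_j=1+\sum_{j'\ge j}|u_{j'}|$, with $v_{L+1}=1$. Block row $j$ gives $v_j\lesssim n^{\alpha_1/2}v_{j+1}$ for $j\ge1$, and row zero gives $v_0\lesssim v_1$. Hence $s_{\min}(\bar B)\ge s:=c_Ln^{-L\alpha_1/2}$ for some $c_L>0$.

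By Chebyshev's inequality, $s_{\min}(B_n)\ge s/2$ outside an event of probability $O(L^2/(ns^2))$. In that case, by (1), the loss has the unique global minimizer $\theta^*+n^{-1/2}K_nX_n$, and $\|K_n\|\lesssim1/s$. Since $\mathbb E|X_n|^2\lesssim L$, this point lies in $\Theta$ outside a further event of probability $O(L/(ns^2))$. It then equals $\hat\theta_n$. ∎

### A.3. Proof of Lemma 3

**Part (a).** For $i>k$, let $f_i(y)$ be the probability that $y+N_i\in E$, integrating over $N_i$ only. This function is $\mathcal F_i$-measurable.

Differentiating the $\mathcal N(0,\Gamma)$ density $q$ times in a direction $v$ multiplies it by $\pm(v^\top\Gamma^{-1}v)^{q/2}$ times the $q$th Hermite polynomial of a standard normal variable. That polynomial has $L^2$ norm $\sqrt{q!}$. Hence
$$|\partial_v^qf_i|\le\sqrt{q!}\,|v|^q\lambda_i^{-q/2}.$$
Since $N_{i-1}=g_i+N_i$,
$$\mathbb P(X_i+N_i\in E)-\mathbb P(X_{i-1}+N_{i-1}\in E)=\mathbb E\big[f_i(X_{i-1}+x_i)-f_i(X_{i-1}+g_i)\big].$$
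Expand both terms to second order at $X_{i-1}$ and condition on $\mathcal F_i$. The linear terms vanish. The quadratic terms differ in expectation by at most $\omega_i/\lambda_i$, and the remainders contribute at most $t_i/\lambda_i^{3/2}$. Sum over $i>k$.

**Part (b).** By (a) with $k=0$, the law of $X_n+\eta G$ is within $\Delta$ in total variation of $\mathcal N(0,\Sigma)$, where $\Sigma=\mathbb E\widehat\Xi_n+\eta^2I\succeq cI$. For any $\Sigma'\succeq0$,
$$\mathrm{TV}\big(\mathcal N(0,\Sigma'),\mathcal N(0,\Sigma)\big)\le2\|\Sigma'-\Sigma\|_F/c.\tag{4}$$
To see this, assume the right side is at most one. The eigenvalues $\mu$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ then lie in $[-\frac12,\frac12]$. The Kullback–Leibler divergence is $\frac12\sum(\mu-\log(1+\mu))\le\frac12\sum\mu^2$, and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives (4).

Average (4) over $\Sigma'=\widehat\Xi_n$ and use Lemma 1. The law of $X_n+\eta G$ is then within $\Delta+O(L(\delta+\beta+\eta^2))$ of $\mathcal N(0,\widehat\Xi_n)$. Take a maximal coupling, in which the probability of disagreement equals the total variation distance. ∎

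### A.4. Proof of Lemma 4

We first show that a Gaussian vector $N$ with any mean and covariance $\succeq\lambda I$ satisfies, for deterministic convex $E$ and $t>0$,
$$\mathbb P(\mathrm{dist}(N,\partial E)\le t)\le6t\sqrt{D/\lambda}.\tag{5}$$

Let $E^t$ be the closed $t$-neighborhood of $E$, which is convex. For a fixed vector $v$, the set $\{y\in E^t:y+v\notin E^t\}$ meets each line parallel to $v$ in an interval of length at most $|v|$. Conditioned on such a line, $N$ is Gaussian with variance at least $\lambda$. The set therefore has probability at most $|v|/\sqrt{2\pi\lambda}$.

Now suppose $y$ is within $t$ of a point of $\partial E$, and let $\nu$ be the outer unit normal of a supporting hyperplane there. Let $G'$ be an independent standard Gaussian vector. Then $y\in E^t$, and $y+2tG'\notin E^t$ whenever $\nu^\top G'>1$, which has probability above $0.15$. Hence
$$0.15\,\mathbb P(\mathrm{dist}(N,\partial E)\le t)\le\mathbb P(N\in E^t,\ N+2tG'\notin E^t)\le\frac{2t\,\mathbb E|G'|}{\sqrt{2\pi\lambda}},$$
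which proves (5).

Next let $E$ and $t$ be determined by the first $k$ episodes. The event $|G|\le\sqrt{2D}$ is independent of the data and has probability at least $1/2$. Using Lemma 3(a), and then (5) conditionally on those episodes,
$$\begin{aligned}\mathbb P(\mathrm{dist}(X_n,\partial E)\le t)&\le2\,\mathbb P\big(\mathrm{dist}(X_n+\eta G,\partial E)\le t+\eta\sqrt{2D}\big)\\&\le2\Delta+12\big(\mathbb Et+\eta\sqrt{2D}\big)\sqrt{D/\lambda_k}.\end{aligned}$$
Take $t=r+\eta z$ and integrate $z$ against the law of $|G|$. ∎

## Appendix B. Proof of Theorem 1

Take $\eta=n^{-a}$, so that $\delta\le\eta^3$ and $\beta\le\eta^4$. Since $\lambda_i\ge\eta^2$, Lemma 1 and Cauchy–Schwarz give
$$\Delta\lesssim L\delta/\eta^2+L^{3/2}\beta/\eta^3\lesssim L^{3/2}\eta.$$
Lemma 3(b) supplies the coupling. If exactly one of $X_n$ and $X_n+\eta G$ lies in a convex set $E$, then $\mathrm{dist}(X_n,\partial E)\le\eta|G|$. By Lemma 4 with $k=r=0$ and $\lambda_0\ge c$, this has probability $O(L^{3/2}\eta)$. ∎

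## Appendix C. Proof of Theorem 2

Let $\kappa=1$ in case (i) and $\kappa=n^{L\alpha_1/2}$ in case (ii). The target rate is $\epsilon=\kappa^{2/5}n^{-b}$. In case (i), $\epsilon\le1$. In case (ii) we may assume that $\epsilon$ is below a small constant depending on $L$, since otherwise the claim is trivial. Set
$$\eta=\epsilon^2/\kappa,\qquad h=\epsilon^2/\kappa^2,\qquad k=n-\lceil nh\rceil.$$
Then $\delta,\beta\le n^{-5b}=\epsilon\eta^2$ and $h\ge\eta^2\ge n^{-1/2}$.

**Step 1: Couple.** Property 3 gives $\lambda_i\ge\eta^2+c(n-i)/n$. Hence $\lambda_k\ge ch$, and comparison with an integral gives
$$\sum_i\lambda_i^{-3}\le\eta^{-6}+n\eta^{-4}/(2c)\lesssim n\eta^{-4}.$$
By Lemma 1 and Cauchy–Schwarz, $\Delta\lesssim(L\delta+L^{3/2}\beta)/\eta^2\lesssim L^{3/2}\epsilon$. Lemma 3(b) now gives a vector $Z_\xi$ that equals $X_n+\eta G$ outside an event of probability $O(L^{3/2}\epsilon)$.

**Step 2: Freeze the Jacobian.** By (3), $B_n-B_k$ is a sum of at most $2nh$ matrices whose squared Frobenius norms have $\mathbb E_i$-expectation $O(L^2/n^2)$. Their conditional means sum to $O(Lh)$, and the martingale remainder has second moment $O(L^2h/n)$. Thus
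$$\|B_n-B_k\|\lesssim Lh\tag{6}$$
outside an event of probability $O(1/(nh))=O(\epsilon)$.

**Step 3: Freeze the convex set.** Discard these two exceptional events and that of Lemma 2. It remains to bound the probability that exactly one of $K_nX_n$ and $K_n(X_n+\eta G)$ lies in $C$. When this happens, there is a point $x$ with
$$|x-X_n|\le\eta|G|\qquad\text{and}\qquad u:=K_nx\in\partial C.$$
We find a convex set $E$ and a radius $r$, both determined by the first $k$ episodes, with $\mathrm{dist}(x,\partial E)\le r$. Lemma 4 then applies.

*Case (i).* Here $B_n$ is invertible and $x=B_nu$. Take $E=B_kC$. Then $B_ku\in\partial E$. This is clear if $B_k$ is invertible. Otherwise $E$ has empty interior, so its boundary is its closure.

Since $C\subset\Theta$, we have $|u|\lesssim1$, and (6) gives $|x-B_ku|\le r$ for a deterministic $r=O(Lh)$. As $h=\eta=\epsilon^2$, Lemma 4 bounds the probability by
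$$O\big(\Delta+(L^{3/2}h+L\eta)/\sqrt h\big)=O(L^{3/2}\epsilon).$$
Adding the discarded events proves (i).

*Case (ii).* By Lemma 2, (6) and the smallness of $\epsilon$, both $s_{\min}(B_n)^{-1}$ and $s_{\min}(B_k)^{-1}$ are $O_L(\kappa)$. Take
$$E=\{y:K_ky\in C\},\qquad x'=x+B_k(u-K_kx).$$
The map $K_k$ is onto, hence open, and $K_kx'=u$. Therefore $x'\in\partial E$.

Let $\Pi=B_kK_k$, which is an $A$-orthogonal projection, and let $w=x-B_nu$. Then $B_n^\top Aw=0$ and $|w|\lesssim|x|$. It follows that
$$x'-x=\Pi(B_ku-x)=\Pi(B_k-B_n)u-B_k(B_k^\top AB_k)^{-1}(B_k-B_n)^\top Aw.$$
Since $|u|=O_L(\kappa|x|)$, (6) gives $|x'-x|=O_L(\kappa h|x|)=O_L(\eta|x|)$.

By Chebyshev's inequality, $|X_n-X_k|\le1$ and $\eta|G|\le1$ outside an event of probability $O(Lh)$. So we may take $r$ to be a constant, depending on $L$, times $\eta(|X_k|+2)$. Then $\mathbb Er=O_L(\eta)$, and Lemma 4 gives the bound $O_L(\Delta+\eta/\sqrt h)=O_L(\epsilon)$. Finally, the exceptional event of Lemma 2 has probability $O_L(\kappa^2/n)=O_L(\epsilon^5)$. This proves (ii). ∎

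## Appendix D. Proof of Proposition 1

Let $n$ be a large multiple of ten and $\Theta=[-16,16]^2$. States are constant, treatments lie in $[-3,3]^2$ and have no effect, and $\pi^*\equiv0$. Superscripts denote coordinates, and bars denote sample means.

The outcomes $Y_i$ are uniform signs and the vectors $\zeta_i$ are uniform on $\{\pm1\}^2$, all independent. Put $\Phi_{i,1}=T_i^{(1)}$. Then $\theta^*=0$, $F_{i,j}=1$, and Assumptions 1–3 hold. Unless stated otherwise, $T_i=\zeta_i$, $\hat F_{i,j}=1$ and $\gamma_F=1$. The weights $W_i=W_{i,1}$ are $\mathcal F_i$-measurable and may depend on $n$. Below, $G_1,G_2,G_3$ are independent standard normal variables.

### D.1. A Common Device for Parts (a) and (b)

Take $\Psi_{i,1}=T_i$ and $C=[-16,16]\times\{0\}$. Then $Q_{i,1}=W_iW_i^\top$, and the matrix in Properties 1(a) and 2 is $\frac1n\sum_iW_ie_1$. Put
$$p_k=\sum_{i\le k}W_iT_iT_i^{(1)},\qquad s_k=\sum_{i\le k}W_iT_iY_i,\qquad\chi_k=p_k^\top s_k.$$
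The loss is $(\bar Y-\theta_0-\bar\Phi\theta_1)^2+|s_n-p_n\theta_1|^2/n^2$. If $p_n\ne0$ and $\chi_n=0$, its unique minimizer is $\hat\theta_n=(\bar Y,0)$.

When $p_n\ne0$, the last coordinate of $K_n(z_0,z_1)$ is $np_n^\top z_1/|p_n|^2$. The vector $p_n$ takes finitely many values. In both examples $\widehat\Xi_n\succ0$, so $Z_\xi$ has a density and gives probability zero to any finite union of hyperplanes. Hence, **under every coupling**,
$$\mathbb P(K_nZ_\xi\in C)\le\mathbb P(p_n=0).\tag{7}$$

To make $\chi_n$ vanish, we modify the planned weights in a final window by the following *landing rule*.

1. Wait for the first episode $i$ in the window at which one of the eight values of $(T_i,Y_i)$ would give $\chi_{i-1}\chi_i\le0$.
2. Multiply that episode's weight by a factor in $[0,1]$ for which this value gives $\chi_i=0$. Such a factor exists by the intermediate value theorem.
3. Use zero weights afterwards.

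The rule uses only past data. It is triggered whenever the planned weights would give values of $\chi$ at the two ends of the window with a nonpositive product. Once it is triggered, $\chi_n=0$ with conditional probability at least $1/8$.

### D.2. Part (a)

Let $\ell=\lceil n^{7/8}\rceil$. Plan the weights $(-1)^iI$ for the first $n-2\ell$ episodes, $I$ for the next $\ell$, and the matrix that swaps the two coordinates for the last $\ell$. Use the landing rule in the last $\ell$ episodes, but only if $\chi_{n-\ell}>0$.

The first coordinate of $\sum_iW_ie_1$ is always $\ell$, and $Q_{i,1}=I$ outside the final window. By the symmetry $Y\mapsto-Y$, the landing rule is unused with probability at least $1/2$, so $\mathbb EQ_{i,1}\succeq I/2$. Properties 1–3 therefore hold with $c=1/2$, $\alpha_1=1/4$ and $\alpha_3=1/8$.

For both the planned and the actual weights, $p_k-\sum_{i\le k}W_ie_1$ is a martingale with second moment at most $n=o(\ell^2)$. In particular $\mathbb P(p_n=0)\to0$. Under the planned weights, $p_{n-\ell}/\ell\to e_1$ and $p_n/\ell\to e_1+e_2$ in probability. The central limit theorem then gives
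$$\frac{(\chi_{n-\ell},\chi_n)}{\ell\sqrt n}\Rightarrow(G_1,\ G_1+G_2).$$
Since $\mathbb P(G_1>0>G_1+G_2)=1/8$, the actual weights give $\mathbb P(\chi_n=0)\ge1/64-o(1)$. Chebyshev's inequality gives $\mathbb P(\sqrt n|\bar Y|>16)\le1/256$. By (7), $\mathcal E_n(C)\ge3/256-o(1)$, which eventually exceeds $0.01$.

### D.3. Part (b)

Use five phases of $\ell=n/5$ episodes, and put $\epsilon=n^{-1/18}$. Take $W_i=w_ie_1^\top$, where

- $w_i=e_1$ in phase 1;
- $w_i=(-1)^ie_2$ in phase 2;
- $w_i=\pm\epsilon^qe_2$ in phase $2+q$, for $q=1,2,3$.

Then $p_k=\sum_{i\le k}w_i$ and $s_k=\sum_{i\le k}w_iT_i^{(1)}Y_i$. After phase 2, whenever $s^{(2)}\neq0$,
$$\chi=\ell s^{(2)}y,\qquad\text{where}\quad y=p^{(2)}/\ell+s^{(1)}/s^{(2)}.$$
The signs are chosen at the start of each phase, arbitrarily if $s^{(2)}=0$. For $q=1,2$, choose those that would minimize $|y|$ at the end of the phase if $s$ stayed fixed. For $q=3$, choose a common sign opposite to that of $y$, and use the landing rule.

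The first coordinate of $p_n$ is $n/5$, so $p_n\ne0$. The matrix $Q_{i,1}$ is random only in phase 5, where its norm is at most $\epsilon^6$. Properties 1 and 2 therefore hold with $c=1/5$, $\alpha_1=0$ and $\alpha_3=1/3$. Thus $\rho=1/15$.

By the classical Berry–Esseen theorem, the event that $|s^{(1)}|\le\epsilon\sqrt\ell/8$ and $s^{(2)}\ge2\sqrt\ell$ after phase 2 has probability $\gtrsim\epsilon$. By Chebyshev's inequality, the planned change of $s^{(2)}$ over phase $2+q$ is at most $2\epsilon^q\sqrt\ell$ in absolute value with conditional probability at least $3/4$. All four events occur together with probability $\gtrsim\epsilon$.

On their intersection, $s^{(2)}\ge\sqrt\ell$ at the ends of phases 2 to 5, and phase $2+q$ changes $s^{(1)}/s^{(2)}$ by at most $\epsilon^{q+1}/4$. The signs can shift $p^{(2)}/\ell$ by any amount in $[-\epsilon^q,\epsilon^q]$, up to a rounding error $\epsilon^q/\ell\le\epsilon^{q+1}/4$. By induction, $|y|\le\epsilon^q/2$ at the start of phase $2+q$. The planned last phase shifts $y$ by at least $\epsilon^3-\epsilon^4/4$ in the opposite direction, so the landing rule is triggered. Hence $\mathbb P(\chi_n=0)\gtrsim\epsilon$.

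All choices can be made functions of the products $T_i^{(1)}Y_i$, which are independent of $\bar Y$. By (7), $\mathcal E_n(C)\ge\frac{255}{256}\mathbb P(\chi_n=0)\gtrsim n^{-1/18}$.

### D.4. Part (c)

Take $\Psi_{i,1}=\Phi_{i,1}$ and
$$\hat F_{i,1}^{1/2}=1+\tfrac12(-1)^in^{-1/8},\qquad W_i=(-1)^i\hat F_{i,1}^{1/2}.$$
The average of the $W_i$ is $n^{-1/8}/2$. Properties 1 and 3 hold with $c=1/4$, $\sigma=1/2$, $M=3/2$, $\alpha_1=1/4$, $\alpha_3=1$ and $\gamma_F=1/8$.

However, $H_{i,1}=(-1)^i$, so $B_n$ has rows $(1,\bar\Phi)$ and $(0,0)$. The point $\hat\theta_n=(\bar Y-\bar\Phi,1)$ is a minimizer, and $\sqrt n\hat\theta_n\notin\Theta$ for $n>256$. On the other hand, $|K_n(z_0,z_1)|\le|z_0|$, so $\mathbb P(K_nZ_\xi\in\Theta)\ge255/256$ under every coupling.

### D.5. Part (d)

Take $\Psi_{i,1}=\Phi_{i,1}$, $W_i=1$ and $T_i=\zeta_i+\mu_ie_1$, where $\mu_i$ is $\mathcal F_i$-measurable. Then $X_k=n^{-1/2}\sum_{i\le k}(Y_i,\zeta_i^{(1)}Y_i)$ and $\widehat\Xi_n=I$. Properties 1–3 hold with $\alpha_1=0$.

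Set $\mu_i=0$ for $i\le n/2$. Let $\varsigma\in\{\pm1\}$ be the sign of the product of the two coordinates of $X_{n/2}$, and set $\mu_i=-2\varsigma$ for $i>n/2$. Then
$$B_n=\begin{pmatrix}1&-\varsigma\\0&1\end{pmatrix}+o_{\mathbb P}(1).$$
By Lemma 2, the studentized estimate of $\theta_0^*$ is $(1,\varsigma)X_n/\sqrt2+o_{\mathbb P}(1)$. Its absolute value converges in law to
$$\Big|\tfrac12(|G_1|+|G_2|)+\tfrac1{\sqrt2}G_3\Big|.$$
Replacing $|G_1|+|G_2|$ by $|G_1+G_2|$ gives the absolute value of a standard normal variable. The former quantity is never smaller than the latter, and it is strictly larger with probability $1/2$. For every $z>0$, the probability $\mathbb P(|t+G_3/\sqrt2|\le z)$ is strictly decreasing in $t\ge0$. The limiting coverage is therefore strictly below the nominal level. ∎
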